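\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Almost global control of flexible planar formations without
communication: sharp conditions on the gain and on the graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Three agents with two links can hold a triangle if the middle agent adds
rotated biases to a distance-based gradient law. This law was known to be
locally exponentially stable for small gains. We prove that it is so for
every gain $c>0$, and we determine when it converges almost globally. For
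desired distances $d_1\le d_2$ and a desired angle $\theta\in(-\pi,\pi)$,
this happens exactly when $d_2\le2d_1$ or $c\cos(\theta/2)\le2d_1$.
We then consider $n\ge3$ agents on a connected undirected graph, with
continuously differentiable time-invariant laws that use local frames and
neither memory nor communication. Such a law can stabilize a planar shape
exponentially and at rest if and only if the graph has at most three end
blocks, which for a tree means at most three leaves. In that case a new
law achieves almost global convergence. The desired positions are assumed
distinct and, if there are exactly three end blocks, with no three collinear.
\end{abstract}

\begin{keyword}
Formation control, Distributed control, Non-rigid formations,
Almost global stability.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Distance-based formation control lets every agent work in its own frame of
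coordinates, but it needs a rigid graph, and hence at least $2n-3$ links for
$n$ agents in the plane (see \cite{krick} and \cite{oh}). Position-based
control needs only $n-1$ links, at the price of a common orientation. For
three agents, \cite{source} avoid both costs. Two distances are controlled by
gradient descent, and the middle agent steers the angle between the two links
with rotated biases multiplied by a gain $c$. Their main result, Theorem~5,
states that the desired triangle is locally exponentially stable if $c>0$ is
small enough. It gives no bound on the gain and no region of attraction, and
larger teams are left as an open direction.

Later work on biased flexible formations assesses local stability through the
eigenvalues of a Jacobian (\cite{flexible}). A linear variant for chains is
analyzed in \cite{polygon} for equal angles of size at most $2\pi/(n-1)$,
and it fixes the scale by closing the chain with one more link. General
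shapes can be reached with complex Laplacians (\cite{lin13,lin14}). There the
scale is set by two agents that sense each other, and with their link the
graph has no cut vertex. The strongest results on trees that we know of are
those of \cite{zhao}, who obtain almost global convergence on every tree in
local frames, and of \cite{lifted}, whose law converges whenever neighbors
start apart. In both, the agents keep a memory and exchange one scalar per
direction of each link. The triangle law needs neither.

The goal of this paper is to find how much can be achieved without memory and
communication. We first settle the global behavior of the unmodified triangle
law. It is locally exponentially stable for all $c>0$, and a solution fails to
converge only if it starts with the two links folded onto each other or if
two neighbors collide in finite time. If neither desired distance exceeds
twice the other, every unfolded start converges, whatever the gain. Otherwise
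convergence is almost global up to an explicit critical gain, above which an
open set of starts collides. The key step is to replace the third distance,
which \cite{source} add to the error system, by the tangent of half the angle
between the links. In this variable we find a Lyapunov function that is valid
for all gains.

We then turn to $n$ agents and to continuously differentiable time-invariant
laws in local frames. We show that exponential stability at rest is impossible
if the graph has four or more end blocks. On every other connected graph we
construct a law that converges almost globally, provided that the desired
positions are distinct and, for three end blocks, that no three are collinear.
In particular, a chain of $n-1$ links serves every shape with distinct
positions. On these graphs the almost global convergence of \cite{zhao} is
therefore available with no messages and no controller states.

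Section~\ref{sec:setup} recalls the triangle law and derives its error system,
which is analyzed in Section~\ref{sec:tri}. Section~\ref{sec:n} deals with $n$
agents. Examples follow in Section~\ref{sec:ex} and conclusions in
Section~\ref{sec:con}.

\section{Three agents with rotated biases}
\label{sec:setup}

\subsection{The control law}

We identify $\R^2$ with $\mathbb C$, so that a rotation by $\phi$ is a
multiplication by $e^{\ii\phi}$, and we write $a\cdot b=\re(\bar ab)$.
For positions $p_1,p_2,p_3$ and desired distances $d_1,d_2>0$, let
\begin{gather*}
z_1\dfb p_1-p_2,\qquad z_2\dfb p_2-p_3,\\
r_k\dfb|z_k|,\qquad \hat z_k\dfb z_k/r_k,\qquad e_k\dfb r_k-d_k .
\end{gather*}
The smaller and the larger of $d_1,d_2$ are $d_{\min}$ and $d_{\max}$. Given
$\theta\in(-\pi,\pi)$ and $c>0$, the law of \cite{source} is
\begin{equation}
\begin{cases}
\dot p_1=-\hat z_1e_1\\
\dot p_2=\hat z_1e_1-\hat z_2e_2
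 +c\,(e^{\ii\theta/2}\hat z_1-e^{-\ii\theta/2}\hat z_2)\\
\dot p_3=\hat z_2e_2,
\end{cases}
\label{eq:law}
\end{equation}
and the desired set is
$\mathcal U\dfb\{p:e_1=e_2=0,\ \hat z_2=e^{\ii\theta}\hat z_1\}$.

The law is defined where $z_1z_2\ne0$, and it grows at most linearly. Hence a
solution either exists for all $t\ge0$ or reaches $z_1z_2=0$ in finite time.
In the second case we say that it \emph{collides}. The \emph{basin} of
$\mathcal U$ is the set of starts whose solutions exist for all $t\ge0$ and
approach $\mathcal U$. Throughout the paper, a desired set $\mathcal U$ is
\emph{locally exponentially stable} if it consists of equilibria and there are
$M,\lambda>0$ such that
\begin{equation}
\dist(p(t),\mathcal U)\le Me^{-\lambda t}\dist(p(0),\mathcal U)
\label{eq:les}
\end{equation}
for all $t\ge0$ whenever $p(0)$ is close enough to $\mathcal U$.

\subsection{A self-contained error system}

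Define the angle $\gamma$ by $\hat z_2=e^{\ii\gamma}\hat z_1$. A configuration
with $z_1z_2\ne0$ is \emph{folded} if $\hat z_2=-\hat z_1$, and
\emph{unfolded} otherwise. We use the constants $C\dfb c\cos(\theta/2)>0$ and
$S\dfb c\sin(\theta/2)$ and, on unfolded configurations, the signals
\begin{gather*}
\tau\dfb\tan\frac\gamma2,\qquad w\dfb1+\cos\gamma=\frac2{1+\tau^2},\\
Q_k\dfb(e_k+C)\tau-S,\qquad D\dfb e_1-e_2 .
\end{gather*}
Note that $w\tau=\sin\gamma$ and $w\tau^2=1-\cos\gamma$. The desired value of
$\tau$ is $\tau^*=S/C$.

\begin{lem}\label{lem:red}
A solution of (\ref{eq:law}) is either always folded or always unfolded. In
the second case
\begin{equation}
\begin{cases}
\dot r_1=e_2-2e_1-w\tau Q_2\\
\dot r_2=e_1-2e_2-w\tau Q_1\\
\dot\tau=-Q_1/r_2-Q_2/r_1,
\end{cases}
\label{eq:red}
\end{equation}
and
\begin{equation}
\dot D=-(2+\cos\gamma)D.
\label{eq:D}
\end{equation}
\end{lem}
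\begin{pf}
From (\ref{eq:law}) we have
\begin{equation}
\begin{aligned}
\dot z_1&=-(2e_1+C+\ii S)\hat z_1+(e_2+C-\ii S)\hat z_2,\\
\dot z_2&=-(2e_2+C-\ii S)\hat z_2+(e_1+C+\ii S)\hat z_1 .
\end{aligned}
\label{eq:z}
\end{equation}
The real part of $\dot z_k/\hat z_k$ is $\dot r_k$, and its imaginary part is
$r_k$ times the angular velocity of $z_k$. The imaginary parts give
\[
\dot\gamma=\frac{Sw-(e_1+C)\sin\gamma}{r_2}
+\frac{Sw-(e_2+C)\sin\gamma}{r_1},
\]
with $w=1+\cos\gamma$. This vanishes at $\gamma=\pi$, so the first claim
follows from uniqueness of solutions. On unfolded solutions,
$\dot\tau=\dot\gamma/w$ gives the third equation of (\ref{eq:red}), and the
real parts give the first two. Subtracting those two yields
$\dot D=-3D+w\tau^2D$, which is (\ref{eq:D}). $\blacksquare$
\end{pf}

\begin{remark}
It is observed in \cite{source} that the set of all collinear configurations
is not invariant. Lemma~\ref{lem:red} shows that its folded part is invariant,
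so folded starts never belong to the basin.
\end{remark}

\section{The flexible triangle: converging with arbitrary gains}
\label{sec:tri}

\subsection{Stability analysis}

We begin by removing the restriction to small gains.

\begin{prop}\label{pr:local}
For every $c>0$, the set $\mathcal U$ is locally exponentially stable for
(\ref{eq:law}). Every solution in its basin converges exponentially to a point
of $\mathcal U$.
\end{prop}
\begin{pf}
Let $m=(e_1+e_2)/2$ and $h^*=1/d_1+1/d_2$. Near $\mathcal U$, the variables
$(D,m,\tau-\tau^*)$ are smooth coordinates for the configuration up to rigid
motions, and their norm is comparable to $\dist(p,\mathcal U)$. By
(\ref{eq:D}), the Jacobian of (\ref{eq:red}) at the target is block triangular
in these coordinates. Its diagonal blocks are $-(2+\cos\theta)$ and
\[
\begin{bmatrix}
-1-\tau^*\sin\theta&-C\sin\theta\\
-h^*\tau^*&-h^*C
\end{bmatrix}.
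\]
The second block has trace $-(2-\cos\theta+h^*C)<0$ and determinant $h^*C>0$,
so the Jacobian is Hurwitz. Near $\mathcal U$ the velocities are bounded by a
multiple of $\dist(p,\mathcal U)$. They therefore decay exponentially, and
the positions converge. $\blacksquare$
\end{pf}

The next result excludes periodic orbits, travelling formations and every
other undesired steady state among unfolded configurations. The distance
terms of its Lyapunov function have the form familiar from Lotka--Volterra
systems.

\begin{prop}\label{pr:lyap}
For every $c>0$, an unfolded solution that does not collide approaches
$\mathcal U$.
\end{prop}
\begin{pf}
Consider
\[
V=\sum_{k=1}^2\Big(e_k-d_k\ln\frac{r_k}{d_k}\Big)
+\int_{\tau^*}^{\tau}\frac{2(C\sigma-S)}{1+\sigma^2}\,\mathrm d\sigma .
\]
Each term is nonnegative, and the integral grows like $2C\ln|\tau|$. Thus $V$
has compact sublevel sets in $(0,\infty)^2\times\R$. Let $h=1/r_1+1/r_2$.
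Using (\ref{eq:red}) and $\tau e_k+C\tau-S=Q_k$, we obtain
\[
\dot V=-\frac{e_1^2+e_1D}{r_1}-\frac{e_2^2-e_2D}{r_2}-whQ_1Q_2 .
\]
With $Q=(Q_1+Q_2)/2$ we have $Q_1Q_2=Q^2-\tau^2D^2/4$. Since $w\tau^2\le2$ and
$|e_kD|\le(e_k^2+D^2)/2$, it follows that
\[
\dot V\le\sum_{k=1}^2\frac{D^2-e_k^2/2}{r_k}-whQ^2 .
\]
By (\ref{eq:D}), $\ddt D^2\le-2D^2$. Hence $|D|\le d_{\min}/4$ from some time
on. From that time,
\[
\frac{D^2}{r_k}\le\frac{e_k^2}{4r_k}+\frac{2D^2}{d_{\min}},
\]
where the first term on the right suffices if $r_k\le d_k/2$, and the second
suffices otherwise. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\Big(V+\frac{2D^2}{d_{\min}}\Big)
\le-\frac{e_1^2}{4r_1}-\frac{e_2^2}{4r_2}-whQ^2 .
\]
The solution of (\ref{eq:red}) thus stays in a compact subset of
$(0,\infty)^2\times\R$. The right-hand side vanishes only at $e_1=e_2=0$,
$\tau=\tau^*$, and LaSalle's principle completes the proof. $\blacksquare$
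\end{pf}

\subsection{Collisions between neighbors}

It remains to decide when unfolded solutions collide.

\begin{prop}\label{pr:nocol}
Let $c>0$. An unfolded solution does not collide if $d_{\max}\le2d_{\min}$, or
if $-d_2\le D(0)\le d_1$.
\end{prop}
\begin{pf}
Let $\Pi=r_1r_2/(1+\tau^2)$. Then
$\ddt\ln\Pi=\dot r_1/r_1+\dot r_2/r_2-w\tau\dot\tau$. By (\ref{eq:red}), all
the terms that contain the bias cancel, and
\begin{align*}
\ddt\ln\Pi
&=-4+\frac{r_2+2d_1-d_2}{r_1}+\frac{r_1+2d_2-d_1}{r_2}\\
&=-2+\frac{d_1-D}{r_1}+\frac{d_2+D}{r_2}.
\end{align*}
Under the first hypothesis, the first line is at least $-4$. The second
hypothesis persists in time by (\ref{eq:D}), and it makes the second line at
least $-2$. In both cases $r_1r_2\ge\Pi\ge\Pi(0)e^{-4t}$. $\blacksquare$
\end{pf}

For moderate gains, collisions are exceptional whatever the desired distances
are. We adapt a covering argument known for measure-preserving flows (see
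\cite{aizenman}).

\begin{prop}\label{pr:null}
If $C\le2d_{\min}$, the starts whose solutions collide form a set of Lebesgue
measure zero.
\end{prop}
\begin{pf}
It suffices to work with $z=(z_1,z_2)\in\R^4$. For $a\in\mathbb C$, the planar
field $a\hat z_k$ has divergence $\re(a)/r_k$. Since
$e_k\hat z_k=z_k-d_k\hat z_k$, the divergence of (\ref{eq:z}) is
\[
-8+\frac{2d_1-C}{r_1}+\frac{2d_2-C}{r_2}\ge-8 .
\]
Fix $R,T>0$. There is $M$ such that solutions with $|z(0)|\le R$ satisfy
$|z|,|\dot z|\le M$ on $[0,T]$ for as long as they exist. Let $t_j=jT/\ell$
for $j=0,\dots,\ell$. If such a solution collides during $(t_j,t_{j+1}]$, then
$z(t_j)$ lies in $\{|z|\le M,\ \min(r_1,r_2)\le MT/\ell\}$, a set of volume
$O(\ell^{-2})$. The time-$t_j$ map is injective on its open domain, and by
Liouville's formula its Jacobian determinant is at least $e^{-8T}$. Summing
over $j$, the starts with $|z(0)|\le R$ that collide by time $T$ have outer
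measure $O(1/\ell)$. Let $\ell\to\infty$, and take the union over integers
$R$ and $T$. $\blacksquare$
\end{pf}

The factor $2$ in these two propositions cannot be improved.

\begin{prop}\label{pr:col}
If $d_{\max}>2d_{\min}$, then for every $c>0$ some unfolded solution collides.
If also $C>2d_{\min}$, then all the solutions from a nonempty open set of
starts collide.
\end{prop}
\begin{pf}
System (\ref{eq:red}) is symmetric in the two indices, so assume $d_2>2d_1$.
Choose $\bar e\in(-d_2,-2d_1)$ with $a\dfb\bar e+C\ne0$. If $C>2d_1$, choose
it with $a>0$. Put $\bar\tau=S/a$ and $v=-(\bar e+2d_1)/2>0$. Then
\begin{align*}
Q_2&=a(\tau-\bar\tau)+(e_2-\bar e)\tau,\\
\dot r_1&=-2v+(e_2-\bar e)-2r_1-Q_2\sin\gamma .
\end{align*}
Consider the box
\[
|\tau-\bar\tau|\le\epsilon_1,\qquad|e_2-\bar e|\le\epsilon_2,\qquad
0<r_1\le\epsilon_3 .
\]
Take $\epsilon_1=v/(3|a|)$, and then $0<\epsilon_2<\min(v/2,\bar e+d_2)$ with
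$\epsilon_2(|\bar\tau|+\epsilon_1)\le v/6$. In the box, $|Q_2|\le v/2$ and so
$\dot r_1\le-v$. On the faces $\tau=\bar\tau\pm\epsilon_1$, the signal $Q_2$
has the sign of $\pm a$, and $|Q_2|\ge v/6$.

In the box, $|Q_1/r_2|$ and $|\dot r_2|$ have a bound $M$ that is independent
of $\epsilon_3\le1$. Choose $\epsilon_3$ with $M\epsilon_3<v/6$ and
$M\epsilon_3/v<\epsilon_2/2$. By the first inequality, $\dot\tau$ has the sign
of $\mp a$ on the faces $\tau=\bar\tau\pm\epsilon_1$. By the second, a
solution that starts in the box with $|e_2-\bar e|<\epsilon_2/2$ either leaves
through one of these two faces or collides within time $\epsilon_3/v$.

If $a>0$, the field points inwards on both faces, so all these solutions
collide. If $a<0$, both faces are crossed transversally outwards, and we use
Wa\.zewski's shooting argument. On the segment $r_1=\epsilon_3/2$,
$e_2=\bar e$ of the box, the starts that first leave through the upper face
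and those that first leave through the lower face form two disjoint relatively
open sets. Each contains an endpoint, so they do not cover the segment. Any
remaining start collides. $\blacksquare$
\end{pf}

We can now state our first main result.

\begin{thm}\label{th:tri}
Consider (\ref{eq:law}) with any $d_1,d_2>0$, $\theta\in(-\pi,\pi)$ and $c>0$.
\begin{enumerate}
\item[(i)] The set $\mathcal U$ is locally exponentially stable. Its basin
consists exactly of the unfolded starts that do not collide, and it contains
all the unfolded starts with $-d_2\le e_1-e_2\le d_1$. From the basin, the
agents converge exponentially to fixed positions.
\item[(ii)] The basin contains every unfolded start if and only if
$d_{\max}\le2d_{\min}$.
\item[(iii)] The basin contains almost every start if and only if
\[
d_{\max}\le2d_{\min}\quad\text{or}\quad c\cos(\theta/2)\le2d_{\min}.
\]
Otherwise a nonempty open set of starts collides in finite time.
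\end{enumerate}
\end{thm}
\begin{pf}
Part (i) follows from Lemma~\ref{lem:red} and Propositions~\ref{pr:local},
\ref{pr:lyap} and \ref{pr:nocol}. Given (i), part (ii) follows from
Propositions~\ref{pr:nocol} and \ref{pr:col}. Almost every configuration is
unfolded, so part (iii) follows from Propositions~\ref{pr:nocol},
\ref{pr:null} and \ref{pr:col}. $\blacksquare$
\end{pf}

\begin{remark}
A configuration with $p_1=p_3\ne p_2$ is folded. Hence agents 1 and 3 never
meet along a solution in the basin, although they do not sense each other.
\end{remark}

\section{Flexible shapes of $n$ agents}
\label{sec:n}

Let $\mathbb G$ be a connected undirected graph on $n\ge3$ agents, with
neighbor sets $\mathcal N_k$. Let $p^*\in\mathbb C^n$ have distinct entries,
and define the desired set
\[
\mathcal U\dfb\{s\mathbf1+xp^*:\ s,x\in\mathbb C,\ |x|=1\}.
\]
A law is \emph{admissible} if it has the form
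\[
\dot p_k=u_k\big((p_j-p_k)_{j\in\mathcal N_k}\big),
\]
is continuously differentiable near $\mathcal U$, and has the property that
multiplying all the arguments of $u_k$ by $e^{\ii\phi}$ multiplies its value
by $e^{\ii\phi}$. This property allows each agent to use its own rotated frame.
The functions $u_k$ may be designed from $\mathbb G$ and $p^*$. For example,
(\ref{eq:law}) is admissible.

A \emph{block} of $\mathbb G$ is a maximal connected subgraph with no cut
vertex of its own. An \emph{end block} is a block that contains exactly one
cut vertex of $\mathbb G$. We write $b$ for the number of end blocks, which in
a tree is the number of leaves. The blocks and the cut vertices form a tree
(\cite{diestel}, Section~3.1). Consequently, $b=0$ if there is no cut vertex
and $b\ge2$ otherwise. Moreover, for each cut vertex $v$, every component of
$\mathbb G-v$ contains all the non-cut vertices of some end block.

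\subsection{An obstruction}

\begin{prop}\label{pr:nec}
If an admissible law makes $\mathcal U$ locally exponentially stable, then
$b\le3$.
\end{prop}
\begin{pf}
Let $J\in\R^{2n\times2n}$ be the Jacobian at $p^*$, and let $Jv=0$. At any
fixed time $t$, the solution from $p^*+\epsilon v$ equals
$p^*+\epsilon v+o(\epsilon)$. Choosing $t$ with $Me^{-\lambda t}\le1/2$ in
(\ref{eq:les}) gives $\dist(p^*+\epsilon v,\mathcal U)=o(\epsilon)$. So $v$ is
tangent to $\mathcal U$, and $\operatorname{rank}J\ge2n-3$.

Consider an end block with $m\ge2$ vertices. Its $m-1$ non-cut vertices have
all their neighbors in the block. Their $2m-2$ rows of $J$ therefore involve
only the $2m$ coordinates of the block. Because $\mathcal U$ consists of
equilibria, these rows vanish on the three-dimensional space of infinitesimal
rigid motions of the block. Hence they have rank at most $2m-3$. Different end
blocks give disjoint sets of rows, so $\operatorname{rank}J\le2n-b$.
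$\blacksquare$
\end{pf}

\subsection{The control law}

From now on $b\le3$. We single out agents called \emph{terminals}: two of
them, $t_1,t_2$, if $b\le2$, and three, $t_1,t_2,t_3$, if $b=3$. For $b=0$
they are any two agents. Otherwise we take one non-cut vertex from each end
block. The other agents are arranged by a variant of Whitney's ear
decomposition.

\begin{lem}\label{lem:ears}
There is a sequence of paths in $\mathbb G$ whose sets of inner vertices
partition the non-terminals, and in which the two ends of each path are
distinct and are terminals or inner vertices of earlier paths. The first path
runs from $t_1$ to $t_2$. If $b=3$, the second joins $t_3$ to an inner vertex
$o$ of the first.
\end{lem}
\begin{pf}
Take any path from $t_1$ to $t_2$. If $b=3$, this path avoids $t_3$, since
otherwise it would pass twice through the cut vertex of the block of $t_3$.
In that case add a shortest path from $t_3$ to the first path, and call its
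last vertex $o$. For $j=1,2$, every path from $t_3$ to $t_j$ first meets the
cut vertex of the block of $t_j$, which lies on the first path. So $o\ne t_j$.

If some vertices are still uncovered, take a component of the subgraph that
they induce. If it had only one covered neighbor $v$, then $v$ would be a cut
vertex and $\mathbb G-v$ would have a component without terminals, which is
impossible. So it has two distinct covered neighbors. Add a path that joins
them through the component, and repeat. $\blacksquare$
\end{pf}

For a link $\{j,k\}$ define
\[
\zeta_{jk}=\zeta_{kj}\dfb\frac{p_j-p_k}{p_j^*-p_k^*},
\]
which is the measured relative position after a prescribed rotation and
scaling. A non-terminal $k$, with predecessor $k^-$ and successor $k^+$ on its
path, will use
\begin{equation}
u_k=\omega_k(\zeta_{kk^-}-\zeta_{kk^+}),\qquad\omega_k\in\mathbb C .
\label{eq:lin}
\end{equation}
This is a complex Laplacian law as in \cite{lin13,lin14}. As in that line of
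work, the gains come from the argument of \cite{ballantine}, which we include.

\begin{lem}\label{lem:gain}
There are nonzero gains $\omega_k$ such that, with the terminals held fixed,
the matrix $H$ of the linear system (\ref{eq:lin}) is Hurwitz.
\end{lem}
\begin{pf}
By Lemma~\ref{lem:ears}, $H$ is block triangular with one block per path.
Label the vertices of one path $0,\dots,m$. Its block is
$\operatorname{diag}(\omega_k)L$, where $L$ does not depend on the gains. Let
$L_k$ be the leading $k\times k$ submatrix of $L$. A vector in its kernel,
extended by $p_0=p_{k+1}=0$, has the same value $\zeta$ on all the links from
$0$ to $k+1$. Summing along these links gives $\zeta(p^*_{k+1}-p^*_0)=0$, so
$\zeta=0$ and the vector is zero. Hence $\det L_k\ne0$.

Suppose that $\operatorname{diag}(\omega_1,\dots,\omega_{k-1})L_{k-1}$ is
Hurwitz. For small $\omega_k$, the matrix
$\operatorname{diag}(\omega_1,\dots,\omega_k)L_k$ has $k-1$ eigenvalues close
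to those of the previous one. By comparing determinants, its remaining
eigenvalue is $\omega_k(\det L_k/\det L_{k-1}+o(1))$, where $\det L_0=1$. A
suitable argument of $\omega_k$ gives it a negative real part, and we conclude
by induction. $\blacksquare$
\end{pf}

The terminals need not sense each other. Each one reacts only to the value
$\zeta_j$ of $\zeta$ on its own link in the first path (for $t_1,t_2$) or in
the second path (for $t_3$). Define
\begin{gather*}
f(\rho)\dfb\frac{1-\rho^2}{1+\rho^2},\qquad F(x)\dfb f(|x|)\,x,\\
\Phi(x)\dfb\tfrac12|x|^2-\ln(1+|x|^2).
\end{gather*}
Then $F=-\nabla\Phi$ is smooth with bounded first and second derivatives,
$f(1)=0$ and $f'(1)=-1$. Let $\mu\in(0,1]$ be a gain. If $b\le2$, the law is
(\ref{eq:lin}) together with
\begin{equation}
u_{t_1}=\mu(p^*_{t_1}-p^*_{t_2})F(\zeta_1),\qquad u_{t_2}=0 .
\label{eq:two}
\end{equation}

If $b=3$, the first two paths form three \emph{legs}, where leg $j$ joins $o$
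to $t_j$. Agent $o$ senses the angle of the third leg, but its two inputs are
already needed to match the first two legs. We therefore let it change the
lengths of those two legs slightly. The terminals $t_1,t_2$ respond by moving
sideways, which turns both legs about $o$ until the angle is correct.

Assume that $p^*_o,p^*_{t_1},p^*_{t_2}$ are not collinear. Translate $p^*$ so
that $p_o^*=0$, and put $Z_j=p^*_{t_j}$. Since $Z_1,Z_2$ are linearly
independent over $\R$, there are real numbers $\alpha_1=-\alpha_2\ne0$ and
$\nu\in\mathbb C$ such that
\begin{equation}
\begin{gathered}
\re\Lambda=1,\quad\text{where }\
\Lambda\dfb\ii\alpha_1\frac{Z_1+Z_2}{Z_1-Z_2},\\
\re(\nu/Z_j)=-1/\alpha_j,\quad j=1,2 .
\end{gathered}
\label{eq:par}
\end{equation}
Let $\beta:\R\to[0,1]$ be smooth, equal to $1$ near $1$, and zero outside
$[1/2,2]$. Set $\chi(x)=\beta(|x|)x/|x|$ with $\chi(0)=0$, and
\[
\psi(x,y)\dfb\im\big(\overline{\chi(x)}\chi(y)\big),\qquad
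\delta(x,y)\dfb\mu\nu\,\psi(x,y)\,x .
\]
Let $\zeta_j'$ be the value of $\zeta$ on the link of leg $j$ that is incident
with $o$. The non-terminals other than $o$ use (\ref{eq:lin}), and
\begin{equation}
\begin{cases}
u_o=\omega_o\big(\zeta_1'-\zeta_2'
 -(Z_1^{-1}-Z_2^{-1})\,\delta(\zeta_1',\zeta_3')\big)\\
u_{t_j}=\ii\mu\alpha_jZ_jF(\zeta_j),\qquad j=1,2\\
u_{t_3}=\mu^2Z_3F(\zeta_3).
\end{cases}
\label{eq:three}
\end{equation}
Both laws are admissible, smooth and globally Lipschitz.

\subsection{Stability analysis}

We first introduce coordinates for $b=3$. Write the positions $q_j=p_{t_j}$ of
the terminals uniquely as
\[
q_1=s+xZ_1,\qquad q_2=s+xZ_2,\qquad q_3=s+yZ_3 .
\]
Let $p_I$ collect the positions of the non-terminals. If we freeze $q$ and
replace $\delta(\zeta_1',\zeta_3')$ by a constant $\delta_0$, then by
Lemma~\ref{lem:gain} the non-terminals have a unique equilibrium
$\bar p(q,\delta_0)$, which is linear in $(q,\delta_0)$. At this equilibrium
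$\zeta$ has a single value $\xi_j$ along leg $j$, and
$\xi_jZ_j=q_j-\bar p_o$. The equation of agent $o$ then gives
$\bar p_o=s-\delta_0$, that is,
\begin{equation}
\xi_1=x+\frac{\delta_0}{Z_1},\quad\xi_2=x+\frac{\delta_0}{Z_2},\quad
\xi_3=y+\frac{\delta_0}{Z_3}.
\label{eq:xi}
\end{equation}
Define $\eta\dfb p_I-\bar p(q,\delta(x,y))$. The map $p\mapsto(s,x,y,\eta)$ is
a smooth bi-Lipschitz change of coordinates. A translation changes only $s$,
so $(x,y,\eta)$ obeys an autonomous system. The configuration
$s\mathbf1+xp^*$ has $\zeta=x$ on every link, and therefore
$\mathcal U=\{\eta=0,\ y=x,\ |x|=1\}$.

With $\psi=\psi(x,y)$, we measure the errors by
\begin{gather*}
X\dfb|F(x)|,\qquad Y\dfb\mu|F(y)|,\qquad\Psi\dfb\mu|\psi|,\\
N\dfb|\eta|+X+Y+\Psi,\qquad E\dfb|\eta|+\mu N .
\end{gather*}
For $b\le2$ we use the same definitions with $Z_j=p^*_{t_j}$, without $q_3$
and $y$, and with $\Lambda=1$ and $\delta=\psi=Y=0$. In the next two lemmas,
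the constants in $O(\cdot)$ are independent of the state and of $\mu\in(0,1]$.

\begin{lem}\label{lem:est}
The closed loop satisfies $\dot p=O(N)$ and
\begin{equation}
\begin{cases}
\dot\eta=H\eta+O(\mu N)\\
\dot x=\mu\big(\Lambda F(x)+\ii\mu\psi x+O(E)\big)\\
\dot y=\mu\big(\mu F(y)+O(X+E)\big),
\end{cases}
\label{eq:est}
\end{equation}
where the last equation is present only for $b=3$.
\end{lem}
\begin{pf}
Let $b=3$ and write $\delta=\delta(x,y)$, so that $\delta=O(\Psi)$. Both
$\zeta_j$ and $\zeta_j'$ equal $\xi_j+O(|\eta|)$, with $\xi_j$ given by
(\ref{eq:xi}) for $\delta_0=\delta$. For $j=1,2$ and $\rho=|x|$, the
derivative of $F$ at $x$ in the direction $\delta/Z_j$ is
\[
\mu\psi x\big(f(\rho)\,\nu/Z_j+\rho f'(\rho)\re(\nu/Z_j)\big).
\]
Where $\psi\ne0$ we have $1/2\le\rho\le2$, so $\rho-1=O(X)$, $f(\rho)=O(X)$
and $\rho f'(\rho)=-1+O(X)$. The Taylor remainder is $O(\Psi^2)=O(\mu N)$.
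By (\ref{eq:par}), it follows that
\[
F(\zeta_j)=F(x)+\mu\psi x/\alpha_j+O(E),\qquad j=1,2 .
\]
Also $F(\zeta_3)=F(y)+O(N)$. Substituting into (\ref{eq:three}) gives
\begin{align*}
\dot q_j&=\mu Z_j\big(\ii\alpha_jF(x)+\ii\mu\psi x\big)+O(\mu E),
\quad j=1,2,\\
\dot q_3&=\mu^2Z_3F(y)+O(\mu E).
\end{align*}
In particular $\dot q=O(\mu N)$. The equation for $x$ follows from
$\dot x=(\dot q_1-\dot q_2)/(Z_1-Z_2)$. The terms with $\psi$ cancel in
$\dot s=\dot q_1-Z_1\dot x$, so $\dot s=O(\mu(X+E))$. The equation for $y$
then follows from $Z_3\dot y=\dot q_3-\dot s$.

The non-terminals obey
$\dot p_I=H\big(p_I-\bar p(q,\delta(\zeta_1',\zeta_3'))\big)$. The function
$\delta(\cdot,\cdot)$ has Lipschitz constant $O(\mu)$, and
$(\zeta_1',\zeta_3')=(x,y)+O(N)$. Hence $\dot p_I=H\eta+O(\mu N)$. Finally,
the time derivative of $\bar p(q,\delta(x,y))$ is $O(|\dot q|)=O(\mu N)$,
which gives the equation for $\eta$.

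For $b\le2$ we have $\zeta_1=x+O(|\eta|)$, $\dot x=\mu F(\zeta_1)$,
$\dot q=O(\mu N)$ and $\dot p_I=H\eta$, and the claims follow at once.
$\blacksquare$
\end{pf}

We now combine the time scales in one Lyapunov function, as is customary for
singularly perturbed systems (\cite{khalil}, Chapter~11). Let $P$ be the
positive definite Hermitian solution of $H^\dagger P+PH=-I$, and let
$A(x,y)\dfb-\re\big(\overline{\chi(x)}\chi(y)\big)$.

\begin{lem}\label{lem:U}
There are constants $k_1,k_2,k_3>0$ such that, for all sufficiently small
$\mu>0$, the function
\[
U\dfb\eta^\dagger P\eta+\Phi(x)+\mu k_1\big(A(x,y)+k_2\Phi(y)\big)
\]
satisfies $\dot U\le-k_3\mu N^2$ everywhere. For $b\le2$ the last term of $U$
is omitted.
\end{lem}
\begin{pf}
We have $\re\Lambda=1$ and $F(x)\cdot(\ii x)=0$. So (\ref{eq:est}) and Young's
inequality give
\begin{align*}
\ddt\,\eta^\dagger P\eta&\le-\tfrac12|\eta|^2+O(\mu^2N^2),\\
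\ddt\,\Phi(x)&\le-\tfrac\mu2X^2+O(\mu E^2).
\end{align*}
For $b=3$ we also have $\ddt\Phi(y)=-Y^2+O(Y(X+E))$. In polar coordinates,
\[
A=-\beta(|x|)\beta(|y|)\cos(\arg y-\arg x).
\]
Its derivatives with respect to $\arg x$ and $\arg y$ are $-\psi$ and $\psi$.
Its derivatives with respect to $|x|$ and $|y|$ are $O(|F(x)|)$ and
$O(|F(y)|)$, because the support of $\beta'$ is compact and contains neither
$0$ nor $1$. Since $F(y)$ is radial, we obtain
\begin{gather*}
\nabla_xA\cdot(\ii x)=-\psi,\qquad\mu^2\,\nabla_yA\cdot F(y)=O(Y^2),\\
\mu|\nabla A|=O(X+Y+\Psi).
\end{gather*}
By (\ref{eq:est}), there is thus a constant $K_1>0$ with
\[
\dot A\le-\Psi^2+K_1Y^2+O\big((X+Y+\Psi)(X+E)\big).
\]
Take $k_2=K_1+1$. By Young's inequality there is $K_2>0$, independent of
$\mu$, such that
\[
\ddt\big(A+k_2\Phi(y)\big)\le-\tfrac12(Y^2+\Psi^2)+K_2(X^2+E^2).
\]
Take $k_1=1/(4K_2)$ and use $E^2\le2|\eta|^2+2\mu^2N^2$. Adding the estimates
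yields
\begin{align*}
\dot U\le{}&-\tfrac12|\eta|^2-\tfrac\mu4X^2-\tfrac{\mu k_1}2(Y^2+\Psi^2)\\
&+O(\mu|\eta|^2+\mu^2N^2).
\end{align*}
For $b\le2$ the same inequality, with $Y=\Psi=0$, follows from the first two
estimates. Since $N^2\le4(|\eta|^2+X^2+Y^2+\Psi^2)$, the remainder is absorbed
when $\mu$ is small. $\blacksquare$
\end{pf}

We will use the following consequence of the center-stable manifold theorem
(\cite{shub}, Theorem~III.7, applied to the time-one map). Suppose that the
Jacobian of a smooth vector field at an equilibrium has an eigenvalue with
positive real part. Then the equilibrium has a neighborhood such that all the
points whose forward orbits stay in it lie on a $C^1$ submanifold of positive
codimension. This brings us to our second main result.

\begin{thm}\label{th:n}
Let $\mathbb G$ be a connected undirected graph with $n\ge3$ vertices and $b$
end blocks. Let the desired positions be distinct and, if $b=3$, let no three
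of them be collinear. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some admissible law makes $\mathcal U$ locally exponentially stable.
\item[(ii)] Some smooth, globally Lipschitz admissible law makes $\mathcal U$
locally exponentially stable and, from almost every start, drives $p$
exponentially to a point of $\mathcal U$ without any two agents ever meeting.
\item[(iii)] $b\le3$.
\end{enumerate}
When (iii) holds, the law given by (\ref{eq:lin}) with (\ref{eq:two}) or
(\ref{eq:three}), and with the gains of Lemma~\ref{lem:gain}, satisfies (ii)
for all sufficiently small $\mu>0$.
\end{thm}
\begin{pf}
Clearly (ii) implies (i), and (i) implies (iii) by Proposition~\ref{pr:nec}.
Assume (iii) and fix $\mu$ as in Lemma~\ref{lem:U}. From here on, constants
may depend on $\mu$.

\emph{Convergence to an equilibrium.} The set $\{N=0\}$ consists of
equilibria, since $\dot p=O(N)$. In the coordinates $(x,y,\eta)$ its
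components have $\eta=0$. For $b=3$ they are
\begin{gather*}
\{x=y=0\},\quad\{x=0,\,|y|=1\},\quad\{|x|=1,\,y=0\},\\
\{y=-x,\,|x|=1\},\quad\{y=x,\,|x|=1\}.
\end{gather*}
For $b\le2$ they are $\{x=0\}$ and $\{|x|=1\}$. In both cases the last one is
$\mathcal U$. On each component, $\nabla U=0$ and $U$ has a constant value
$U_*$. Near each component, $N$ is comparable to the distance to it. Indeed,
$|F(x)|$ is comparable to $|x|$ near $0$ and to $||x|-1|$ near the unit
circle, and $\psi=\sin(\arg y-\arg x)$ when $|x|$ and $|y|$ are both near $1$.
Hence, near each component and for some $k>0$,
\begin{equation}
\dot U\le-k\,|U-U_*| .
\label{eq:loj}
\end{equation}
The function $U$ has compact sublevel sets in $(x,y,\eta)$. By LaSalle's
principle every solution approaches one component, and by (\ref{eq:loj}) the
difference $U-U_*\ge0$ decays exponentially. Lemma~\ref{lem:U} and the
Cauchy--Schwarz inequality give
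\[
\int_t^{t+1}N\le\Big(\frac{U(t)-U_*}{k_3\mu}\Big)^{1/2}.
\]
Since $\dot p=O(N)$, the solution converges exponentially to a single point of
$\{N=0\}$.

\emph{Stability of $\mathcal U$.} The function $\Phi$ has a nondegenerate
radial minimum on the unit circle and, for $b=3$, $A=-\cos(\arg y-\arg x)$
near $\mathcal U$. So $U-U_*$ is comparable to $\dist(p,\mathcal U)^2$ near
$\mathcal U$, and (\ref{eq:loj}) implies (\ref{eq:les}).

\emph{The other equilibria.} Take a point of $\{N=0\}$ outside $\mathcal U$.
Let $J$ be the Jacobian of the closed loop there, and let $g$ be the quadratic
part of the Taylor expansion of $U$. The form $g$ takes a negative value.
Indeed, near $x=0$ or $y=0$ the term $A$ vanishes and $\Phi$ has a
nondegenerate maximum at the origin, while at $y=-x$ the term $A$ has a
nondegenerate maximum in the angle. Expanding (\ref{eq:loj}) to second order
shows that $\dot g\le-k|g|$ along $\dot v=Jv$. A solution with $g(v(0))<0$
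therefore grows exponentially, so $J$ has an eigenvalue with positive real
part.

Cover these equilibria by countably many of the neighborhoods provided by the
center-stable manifold theorem. A solution that converges to one of these
equilibria lies, at some integer time, on one of the corresponding
submanifolds. The flow consists of diffeomorphisms, so the starts of all such
solutions form a null set.

\emph{Meetings.} For $j\ne l$, the starts whose solutions ever satisfy
$p_j=p_l$ lie in the image of $\R\times\{p:p_j=p_l\}$ under the flow. This is
a smooth image of a space of dimension $2n-1$, so it is null as well.
$\blacksquare$
\end{pf}

\begin{remark}
The word ``almost'' cannot be removed from (ii). If all the agents coincide,
rotational symmetry forces $u_k=0$ for every admissible law defined there.
\end{remark}

\begin{remark}
The law of Theorem~\ref{th:n} differs from (\ref{eq:law}) even for $n=3$. Its
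gains are computed beforehand from $\mathbb G$ and $p^*$. They may be small,
and we claim no bound on the rate in terms of $n$, whereas the laws of
\cite{zhao} and \cite{lifted} accept any positive gains.
Proposition~\ref{pr:nec} says nothing about time-varying or nonsmooth laws,
moving formations, or convergence slower than exponential.
\end{remark}

\section{Examples}
\label{sec:ex}

The values $d_1=30$, $d_2=10$ and $\theta=\pi/3$ appear in the simulations of
\cite{source}. For these values, Theorem~\ref{th:tri} says that (\ref{eq:law})
converges almost globally exactly when $0<c\le40/\sqrt3\approx23.09$. If
$d_1$ is reduced to $20$, every unfolded start converges for every $c>0$.

A square sensed through three of its sides is the kind of problem that
motivates \cite{zhao}. Take $p^*=(0,1,1+\ii,\ii)$ on the chain $1,2,3,4$, with
$t_1=1$ and $t_2=4$. The gains $\omega_2=-1-\ii$ and $\omega_3=1-\ii$ in
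(\ref{eq:lin}) give
\[
H=\begin{bmatrix}-2&1-\ii\\1+\ii&-2\end{bmatrix},
\]
with eigenvalues $-2\pm\sqrt2$. With $u_1=-\ii\mu F(p_2-p_1)$, $u_4=0$ and
$\mu$ small, the agents reach the square from almost every start without
exchanging any message. In contrast, no admissible law exponentially
stabilizes a shape with distinct positions on a star with four leaves.

\section{Conclusions}
\label{sec:con}

The triangle law with rotated biases is locally exponentially stable for every
positive gain and every $\theta\in(-\pi,\pi)$. It converges almost globally
unless both $d_{\max}$ and $c\cos(\theta/2)$ exceed $2d_{\min}$. For larger
teams, and under the assumptions on the shape in Theorem~\ref{th:n},
admissible laws achieve exponential stability at rest exactly on the connected
graphs with at most three end blocks, and there they also achieve almost
global convergence. We leave open the general case of three end blocks with
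collinear triples, and the best rate attainable as the team grows.

\end{document}
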